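# Undetectable Change-Points in Network Data When Nodes Migrate in Response to Past Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Online detectors of changes in community structure are usually analyzed when the new communities are chosen without regard to the edges already observed. We study how far their guarantees extend when nodes may migrate in response to those edges, in the symmetric multilayer stochastic block model with a fixed number of communities. We construct changes that leave the law of the entire network sequence exactly as it would be with no change. First, we let the signal-to-noise ratio of the past diverge, staying short of exact recovery, with a bounded in/out ratio and polynomially many past layers. The detection threshold is then asymptotically twice the optimal clustering error. With known edge probabilities, comparing two estimated clusterings in variation of information attains this threshold. Second, two communities can be replaced undetectably by an essentially orthogonal pair even at a fixed distance above the Kesten–Stigum threshold, for any assortative edge probabilities up to 1/2. For two communities with no edges between them, we find the exact threshold at every constant signal-to-noise ratio.

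*AMS (2000) subject classification.* Primary 62H30, 62L10; Secondary 91D30.
*Keywords and phrases.* Change-point detection, Dependent networks, Variation of information, Kesten–Stigum threshold, Coupling.

## 1 Introduction

Many network data sets record the same nodes at successive times. A basic task is to raise an alarm when the partition of the nodes into communities changes. Such changes are of two types.

1. *Exogenous changes*: The nodes that move are selected without reference to the realized edges.
2. *Endogenous changes*: The selection may depend on those edges, as when a person joins the group in which most of their past contacts lie. Feedback of this kind is standard in models of coevolving networks (Holme and Newman, 2006).

Hwang et al. (2022) proposed two approaches to online detection. The first clusters an old and a recent set of layers. It signals a change when the variation of information ($\mathcal{VI}$) between the two clusterings exceeds the sum of their error bounds. The second monitors the number of negative eigenvalues of a Bethe Hessian matrix. It is analyzed for a change to an orthogonal partition, meaning one whose contingency table with the old partition is uniform. Their changes are exogenous, and they name dependent network sequences as a future problem.

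Other work suggests that both approaches have much room for improvement. For two communities on $N$ nodes, Gangrade et al. (2018) detect an exogenous move of $N^{1/2+\gamma}$ nodes, for any $\gamma>0$, at a large constant signal-to-noise ratio. At that ratio every clustering misplaces a positive fraction of the nodes. They find that comparing clusterings is order-optimal for moves of fewer than $N^{1/2-\gamma}$ nodes. For a single sparse network, the negative outliers of the Bethe Hessian count communities down to the Kesten–Stigum threshold (Stephan and Zhu, 2025; Dong and McKenzie, 2026).

Change-points in networks are also studied by Bhattacharjee et al. (2018) and Enikeeva and Klopp (2021), and autoregressive layers by Wang et al. (2026). To our knowledge, the limits of detection for endogenous changes have not been determined. The closest result in spirit is that of Moitra et al. (2016), where an adversary who edits edges shifts the threshold for community recovery. No edge is edited in our setting.

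*We show that, for endogenous changes, the first approach can already attain the optimal constant, while no method reaches the Kesten–Stigum threshold.* Our contributions are as follows.

- (a) We identify the minimax risk of detection exactly, as an optimal coupling of the posterior distribution with itself (Theorem 1).
- (b) Let the signal-to-noise ratio diverge, under Conditions (A) and (B) of Section 4.1, and let $\varepsilon_n$ be the optimal misclassification rate. A simple migration rule moves $(2+o(1))N\varepsilon_n$ nodes and can never be detected. Every change larger by a fixed factor is detected by comparing clusterings in $\mathcal{VI}$, given the edge probabilities (Theorem 2).
- (c) For two communities, an essentially orthogonal change can be undetectable at signal-to-noise ratio up to $1+c_*$, where $1$ is the Kesten–Stigum threshold. The constant $c_*>0$ is absolute, so the gap persists as the degrees grow (Theorem 3). With no edges between the communities, the exact boundary is $2\log2$ (Theorem 4).

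Section 2 sets up the model. Section 3 describes the migration rules and detectors, and Section 4 states the results. Proofs are in Appendices A and B.

## 2 Background and Preliminaries

*2.1. Network Sequence Data and Notations.* We observe adjacency matrices $\mathbf A^{(1)},\mathbf A^{(2)},\dots$ of simple undirected graphs on $[N]$. The number $K\ge2$ of communities is fixed. Other parameters may depend on $N$, and limits are taken as $N\to\infty$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$, and *with overwhelming probability* (w.o.p.) if it is $1-N^{-\omega(1)}$. Logarithms are natural and $h$ is the binary entropy. For $K=2$ we write the labels as $\pm1$.

*2.2. Data Generative Model.* Let $0\le q<p\le1/2$. For $x\in[K]^N$, a layer drawn from $\mathrm{SBM}(x)$ has independent edges, with probability $p$ within communities and $q$ between them. This is the connectivity structure in Condition (F) of Hwang et al. (2022).

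The initial labeling $z$ is uniform on $[K]^N$ and the change-point is $\tau=n+1\ge2$. Given $z$, the *history* $\mathcal A=(\mathbf A^{(1)},\dots,\mathbf A^{(n)})$ consists of independent $\mathrm{SBM}(z)$ layers. Let $\mu$ be the posterior law of $z$ given $\mathcal A$.

**Definition 1.** A *migration rule* $\mathsf M$ is a Markov kernel producing $\tilde z\in[K]^N$ from $(z,\mathcal A)$. Given $(z,\mathcal A,\tilde z)$, the layers $t\ge\tau$ are independent $\mathrm{SBM}(\tilde z)$ layers. The rule is *stationary* if $\tilde z$ has conditional law $\mu$ given $\mathcal A$.

We write $\mathbb P_{\mathsf M}$ for the resulting law and $\mathbb P_0$ for the case $\tilde z=z$. Any coupling $(x,y)$ of $\mu$ with itself defines a stationary rule: draw $\tilde z$ from the law of $y$ given $x=z$.

The signal-to-noise ratio of $m$ layers is
$$\lambda_m=Nm\chi,\qquad \chi=\frac{(p-q)^2}{4\bar p(1-\bar p)},\qquad \bar p=\frac{p+q}2 .$$
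For $K=2$, $p=a/N$, $q=b/N$ and fixed $a,b,n$, we have $\lambda_n\to n(a-b)^2/(2(a+b))$. The Kesten–Stigum threshold is the value $1$. Above it, a clustering positively correlated with $z$ can be computed from the union of the past layers (Massoulié, 2014; Mossel et al., 2018).

*2.3. Clustering Algorithms from Relevant Works.* Give one node a uniform label, and observe $n$ layers of its edges to $\lfloor N/K\rfloor$ known members of each community. The *oracle error* $\varepsilon_n$ is the Bayes error for its label. Equivalently, it is the failure probability of a plurality vote among the node's past contacts.

By an MLE we mean a labeling that maximizes the likelihood. Ties are always broken by a fixed rule. The following estimator $\hat z_m$, computed from layers $1,\dots,m$, is a blockwise version of the refinement scheme of Gao et al. (2017).

1. Compute an MLE $y^0$. Split $[N]$ into $\min\{N,2+\lfloor\lambda_m^2\rfloor\}$ fixed blocks whose sizes differ by at most one.
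2. For each block $V$, compute an MLE $y^V$ on $V^c$ from the edges inside $V^c$.
3. Extend $y^V$ to each $i\in V$ by maximizing the likelihood of the edges from $i$ to $V^c$.
4. Permute the label names of $y^V$ to agree best with $y^0$ on $V^c$, and set $\hat z_m=y^V$ on $V$.

*2.4. Background on Information Theory.* For labelings $x,y$, let $w_{kl}$ be the fraction of nodes with $x_i=k$ and $y_i=l$, with margins $w_{k\cdot}$ and $w_{\cdot l}$. Then
$$\mathcal{VI}(x,y)=\sum_{k,l}w_{kl}\log\frac{w_{k\cdot}w_{\cdot l}}{w_{kl}^2}.$$
Let $d(x,y)$ be the Hamming distance minimized over label permutations. Let $\Delta(x,y)$ be the number of pairs of nodes placed together by exactly one of $x,y$. All three are metrics on partitions (Meilă, 2007). By Lemma 1 below, a small misclassification rate $\varepsilon_n$ corresponds to the $\mathcal{VI}$ error
$$v_n=2\varepsilon_n\log(1/\varepsilon_n).$$

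**Definition 2.** A *detector* is a possibly randomized stopping time $\hat\tau\in\mathbb N\cup\{\infty\}$ of the network sequence. The *minimax risk* for changes of size $v>0$ is
$$\mathcal R(v)=\inf_{\hat\tau}\Big\{\mathbb P_0(\hat\tau<\infty)+\sup_{\mathsf M}\mathbb P_{\mathsf M}\big(\hat\tau=\infty,\ \mathcal{VI}(z,\tilde z)\ge v\big)\Big\}.$$

The detector may know $p,q,K,\tau$ and may wait arbitrarily long. Ignoring the data already gives risk at most $1$.

REMARK 1. The supremum is a worst case over the new partition, taken after conditioning on the past. It equals $\mathbb E\max_{y:\mathcal{VI}(z,y)\ge v}\mathbb P_y(\hat\tau=\infty\mid\mathcal A)$, where $\mathbb P_y$ denotes an ordinary change to the fixed labeling $y$ and an empty maximum is $0$. Our results therefore also limit the guarantees, conditional on the past, that are possible in the exogenous model.

## 3 Migration Rules and Online Detection Methods

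*3.1. Two Migration Rules.* Here $q>0$. In the first rule, each node responds to its own past contacts.

---
**Algorithm 1** ONE SWEEP OF MIGRATION.

**Input:** $z$ and $\mathcal A$. **Output:** $\tilde z$.

Start from $z$. For $i=1,\dots,N$:

1. Let $N_k$ be the number of other nodes currently labeled $k$, and $X_k$ the number of edges from $i$ to them in $\mathcal A$. Form the probability vector $\nu_k\propto (p/q)^{X_k}\big((1-p)/(1-q)\big)^{nN_k-X_k}$.
2. Cut a circle of length $1$ into arcs of lengths $\nu_1,\dots,\nu_K$.
3. Draw a uniform point from the arc of the current label of $i$. Give $i$ the label of the antipodal point.
---

For $K=2$, a node moves with probability $\min\{1,\nu_{\rm other}/\nu_{\rm current}\}$, which is the Metropolis update. For general $K$, the update minimizes the probability of staying put, as in Suwa and Todo (2010).

The second rule is for $K=2$. Put $m_i(x)=\mathbb E_\mu[z_i\mid z_j=x_j\text{ for all }j\ne i]$.

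---
**Algorithm 2** STEERING TO AN ORTHOGONAL PARTITION.

**Input:** $\mathcal A$ and a constant $\eta\in(0,1)$. **Output:** a coupling $(x,y)$ of $\mu$ with itself.

Draw $x,y$ independently from $\mu$. Repeat $\lfloor\eta N\rfloor$ times:

1. Draw $i$ uniformly from $[N]$ and $U$ uniformly from $[-1,1]$.
2. Set $U'=-U$ if $\langle x,y\rangle>0$, and $U'=U$ otherwise.
3. Set $x_i\leftarrow\operatorname{sign}(m_i(x)-U)$ and $y_i\leftarrow\operatorname{sign}(m_i(y)-U')$.
---

Antithetic Gibbs samplers were used for variance reduction by Frigessi et al. (2000). Here we switch between antithetic and synchronous updates to hold the overlap at zero.

*3.2. Two Detectors.* Let $L\ge2$ be an integer and let $\check z_m$ be an MLE from layers $m+1,\dots,Lm$. For a labeling $x$ and a layer $\mathbf A$, put $Y_{ij}=\mathbf 1\{x_i=x_j\}$ and
$$\hat\Delta(x,\mathbf A)=\sum_{i<j}\Big[Y_{ij}+(1-2Y_{ij})\frac{A_{ij}-q}{p-q}\Big].$$
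For fixed $x$ and $\mathbf A\sim\mathrm{SBM}(y)$, its mean is $\Delta(x,y)$. It is a variant of the edge-count statistics of Gangrade et al. (2018).

Let $\rho_m,\rho'_m,\rho''_m$ be the $(1-1/(Nm^2))$-quantiles under $\mathbb P_0$ of $\mathcal{VI}(\hat z_m,z)$, $\mathcal{VI}(\check z_m,z)$ and $\hat\Delta(\hat z_m,\mathbf A^{(m+1)})$, respectively. Define
$$\hat\tau_1=\inf\{Lm:\ \mathcal{VI}(\hat z_m,\check z_m)>\rho_m+\rho'_m\},\qquad 
\hat\tau_2=\inf\{m+1:\ \hat\Delta(\hat z_m,\mathbf A^{(m+1)})>\rho''_m\}.$$

REMARK 2. The detector $\hat\tau_1$ follows the threshold rule in Algorithm 4 of Hwang et al. (2022), with more accurate clusterings and exact error bounds. Both detectors use $p,q,K$ but not $\tau$. We make no claim about their running time.

## 4 Theoretical Results

*4.1. Assumptions.* Only Theorem 2 uses the following conditions, in which $\Lambda>1$ is a constant.

(A) $p\le\Lambda q$ and $n\le N^\Lambda$.

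(B) $\lambda_n\to\infty$ and $N\varepsilon_n\ge(\log N)^6$.

Condition (B) says that the history allows almost exact recovery but falls short of exact recovery.

*4.2. The Minimax Risk.* Stationary rules are the only obstruction to detection.

**THEOREM 1.** *For all $N,n,K$ and $0\le q<p\le1/2$:*

*(a) Under a stationary rule, $(\mathbf A^{(t)})_{t\ge1}$ has exactly the same law as under $\mathbb P_0$.*

*(b) $\mathcal R(v)=\max\{\mathbb P_{\mathsf M}(\mathcal{VI}(z,\tilde z)\ge v):\mathsf M\text{ stationary}\}$.*

*4.3. Theoretical Results for the Comparison of Clusterings.*

**THEOREM 2.** *Assume (A) and (B), and fix $\delta\in(0,1)$.*

*(a) Algorithm 1 is stationary, and in probability*
$$\frac{d(z,\tilde z)}{N\varepsilon_n}\to2,\qquad \frac{\mathcal{VI}(z,\tilde z)}{v_n}\to2 .$$
*Hence $\mathcal R((2-\delta)v_n)\to1$.*

*(b) There is $L=L(K,\Lambda)$ such that $\mathbb P_0(\hat\tau_1<\infty)\le4/N$ and*
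$$\sup_{\mathsf M}\mathbb P_{\mathsf M}\big(\hat\tau_1\notin[\tau,L\tau],\ \mathcal{VI}(z,\tilde z)\ge(2+\delta)v_n\big)\to0 .$$
*Hence $\mathcal R((2+\delta)v_n)\to0$.*

*(c) We have $\mathbb P_0(\hat\tau_2<\infty)\le2/N$. If also $N\varepsilon_n^2\lambda_1/\log N\to\infty$, then*
$$\sup_{\mathsf M}\mathbb P_{\mathsf M}\big(\hat\tau_2\ne\tau,\ \mathcal{VI}(z,\tilde z)\ge(2+\delta)v_n\big)\to0 .$$

Under the condition in (c), waiting does not lower the threshold. Changes above it are found in the first new layer, while some changes just below it are never found.

REMARK 3. Exogenous changes can be detected at a much smaller size. Suppose that $\tilde z$ is independent of $\mathcal A$ given $z$, and that $\tau$ is known. Learn $\tilde z$ from many new layers and average $\hat\Delta(\tilde z,\mathbf A^{(t)})$ over $t\le n$. The average has mean $\Delta(z,\tilde z)$ and variance at most $N^3/\lambda_n$. By Lemma 1(ii), this detects $d(z,\tilde z)\gg\sqrt{N/\lambda_n}$, the goodness-of-fit rate of Gangrade et al. (2018). If $\lambda_n=o(\log N)$, the threshold in Theorem 2 is instead $N^{1-o(1)}$ nodes.

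*4.4. Theoretical Results for Orthogonal Changes.* For $K=2$, the largest possible value of $\mathcal{VI}$ is $2\log2$. It is attained by the orthogonal changes considered in Theorem 11 of Hwang et al. (2022).

**THEOREM 3.** *There is an absolute constant $c_*>0$ with the following property. Let $K=2$, and let $n\ge1$ and $0\le q<p\le1/2$ depend on $N$ in any way such that $\lambda_n\le1+c_*$. Then some stationary rule satisfies*
$$\langle z,\tilde z\rangle=O_P(1),\qquad \mathcal{VI}(z,\tilde z)=2\log2-O_P(1/N).$$
*In particular, $\mathcal R(v)\to1$ for every fixed $v<2\log2$.*

Thus there are models whose communities can be estimated better than chance, yet half of each community can switch sides without altering the law of the data. The next result solves one family of models exactly.

**THEOREM 4.** *Let $K=2$, $q=0$ and $\lambda_n\to\lambda_\infty\in(0,\infty)$. Let $\zeta$ be the largest solution of $\zeta=1-e^{-\lambda_\infty\zeta}$, and put*
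$$v_*=2h\big(\min\{1/2,\,1-\zeta\}\big).$$
*Then $\mathcal R(v)\to1$ for fixed $v<v_*$, and $\mathcal R(v)\to0$ for fixed $v>v_*$. In particular, $v_*$ takes its maximal value if and only if $\lambda_\infty\le2\log2\approx1.386$.*

The best constant in Theorem 3 therefore lies in $(0,\,2\log2-1]$.

## 5 Conclusion

Dependence of the new labels on past edges limits both approaches of Hwang et al. (2022). Under Conditions (A) and (B), the sensitivity given by the triangle inequality for $\mathcal{VI}$, applied to optimal clusterings, cannot be improved by any constant factor. For orthogonal changes of two communities, no statistic works down to the Kesten–Stigum threshold, including any count of Bethe Hessian eigenvalues.

We have not determined the exact threshold when $q>0$ and $\lambda_n$ is bounded, and our value of $c_*$ is very small. Sharp thresholds for degree-corrected models also remain open.

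## Appendix A. Proofs of Theorems 1 and 2

### A.1. Proof of Theorem 1

(a) Under a stationary rule, $(\tilde z,\mathcal A)$ has the law of $(z,\mathcal A)$. The later layers are generated from the first pair exactly as $\mathbb P_0$ generates them from the second.

(b) For a stationary $\mathsf M$ and any detector, (a) gives
$$\mathbb P_{\mathsf M}(\mathcal{VI}\ge v)\le\mathbb P_0(\hat\tau<\infty)+\mathbb P_{\mathsf M}(\hat\tau=\infty,\ \mathcal{VI}\ge v).$$

The converse uses the finite form of the duality of Strassen (1965). Fix $\mathcal A$ and take two copies of $[K]^N$. Join a source to each left vertex $x$ with capacity $\mu(x)$, and each right vertex $y$ to a sink with capacity $\mu(y)$. Join $x$ to $y$ with infinite capacity when $\mathcal{VI}(x,y)\ge v$. The maximum flow equals the minimum cut,
$$f(\mathcal A)=\min_S\{\mu(S^c)+\mu(\Gamma S)\},\qquad \Gamma S=\{x:\mathcal{VI}(x,y)\ge v\text{ for some }y\in S\}.$$
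Complete a maximum flow to a coupling by pairing the unused masses arbitrarily. This gives a stationary rule with $\mathbb P_{\mathsf M}(\mathcal{VI}\ge v)\ge\mathbb Ef(\mathcal A)$.

Closing $S$ under label permutations leaves $\Gamma S$ unchanged, so we may take the minimizer $S$ to be closed. Observe $\theta$ new layers, and declare two nodes to be together if their edge frequency exceeds $\bar p$. Raise an alarm unless this relation is the partition of a member of $S$. As $\theta\to\infty$ with $N$ fixed, the relation equals the partition of $\tilde z$ with probability tending to one, uniformly in $\tilde z$. On that event a false alarm requires $z\notin S$, and a missed change requires $z\in\Gamma S$. Hence $\mathcal R(v)\le\mathbb Ef(\mathcal A)$. ∎

### A.2. Distances between Clusterings

In the rest of Appendix A we assume (A) and write $\lambda=\lambda_n$. Constants depend only on $K$ and $\Lambda$ unless indicated. A labeling of a subset of $[N]$ is *balanced* if each of its $K$ communities has at least $N/(8K)$ nodes.

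**Lemma 1.** *(i) $\mathcal{VI}(x,y)\ge2\Delta(x,y)/N^2$.*

*(ii) If $x$ is balanced, then $\Delta(x,y)\ge cNd(x,y)$.*

*(iii) Suppose the communities of $x$ have sizes $(1+o(1))N/K$, and $0<\varepsilon\to0$. If one of*
$$\frac{d(x,y)}{N\varepsilon},\qquad\frac{\mathcal{VI}(x,y)}{2\varepsilon\log(1/\varepsilon)},\qquad\frac{K\Delta(x,y)}{2N^2\varepsilon}$$
*is bounded, then the three differ by $o(1)$.*

*Proof.* (i) For $0<b\le a\le1$ we have $\log(a/b)\ge a-b$. Therefore
$$\mathcal{VI}\ge\sum_k w_{k\cdot}^2+\sum_l w_{\cdot l}^2-2\sum_{k,l} w_{kl}^2=2\Delta/N^2 .$$

(ii) Let community $k$ of $x$ have $n_k$ nodes. Let $\pi(k)$ be their most frequent $y$-label, and $r_k$ the number of them with another label. Then $y$ separates at least $n_kr_k/2$ pairs in this community. If $\pi$ is a bijection, then $\sum_k r_k\ge d$ and the claim follows. Otherwise $y$ joins at least $(N/(8K^2))^2$ pairs that $x$ separates, which suffices since $d\le N$.

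(iii) By (i) and (ii), $u=d/N\to0$. Align the labels, so that the off-diagonal $w_{kl}$ sum to $u$. Counting pairs with exactly one mismatched node gives $\Delta=(2/K+o(1))uN^2$. The diagonal terms of $\mathcal{VI}$ sum to $O(u)$. The other terms sum to
$$2\sum_{k\ne l}w_{kl}\log(1/w_{kl})+O(u)=2u\log(1/u)+O(u).$$
In each case $u/\varepsilon$ is therefore bounded, and all three ratios equal $u/\varepsilon+o(1)$. ∎

### A.3. Classifying One Node

Let $\xi(1)=\log(p/q)$ and $\xi(0)=\log((1-p)/(1-q))$. Put $\phi(s)=\log\mathbb Ee^{s\xi(X)}$ for $X\sim\mathrm{Bernoulli}(q)$, so that $\phi(0)=\phi(1)=0$.

The number $\kappa=\xi(1)-\xi(0)$ satisfies $\kappa\asymp(p-q)/q$ and $\kappa\le\log(2\Lambda)$. Also $\phi''(s)=\kappa^2q_s(1-q_s)$, where $q_s=qe^{s\kappa}/(1-q+qe^{s\kappa})$. Hence, for $|s|\le b$ and with constants depending also on $b$,
$$\phi''(s)\asymp\chi,\qquad|\phi(s)|\le C_b\chi,\qquad-\phi(1/2)\asymp\chi.\tag{A.1}$$

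Let $T$ be a set of labeled nodes. Let $P_k$ be the law of $n$ layers of edges between $T$ and an extra node of label $k$. Summing over the outcomes of these edges, define
$$e(T)=\frac1K\sum\min_j\sum_{k\ne j}P_k,\qquad g(T)=\frac1K\sum\min\Big\{\sum_kP_k,\ 2\min_j\sum_{k\ne j}P_k\Big\}.$$
Then $\varepsilon_n=e(T_0)$, where $T_0$ has $M=\lfloor N/K\rfloor$ nodes of each label.

**Lemma 2.** *(i) Add at most $\gamma N$ labeled nodes to $T$, where $\gamma\lambda\le1$. Then $e$ and $g$ change by factors $\exp(O(\sqrt{\gamma\lambda}))$. If the labels of the added nodes are misreported in any fixed way, the maximum likelihood classifier has average error at most $e(T)\exp(O(\sqrt{\gamma\lambda}))$.*

*(ii) If $\lambda\to\infty$, then $\log(1/\varepsilon_n)\asymp\lambda$ and $g(T_0)=(2-o(1))\varepsilon_n$.*

*Proof.* (i) Let $Q$ make all edges to the added nodes independent $\mathrm{Bernoulli}(q)$. Let $W_k$ and $W'_k$ be the $Q$-densities of their true and reported laws when the extra node has label $k$. Each such density $W$ is a product of at most $\gamma Nn$ factors $e^\xi$. By (A.1), $\mathbb E_QW^s=\exp(O(\gamma\lambda))$ for $|s|\le6$, so $\mathbb E_Q(W^{\pm3}-1)^2=O(\gamma\lambda)$.

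Let $Y\ge1$ be the maximum of these $2K$ densities and their reciprocals. Then $\mathbb E_QY^3\le1+C\sqrt{\gamma\lambda}$. The summands defining $e$ and $g$ are nondecreasing and homogeneous of degree one in $(P_1,\dots,P_K)$. Replacing $P_k$ by $P_kW_k$ thus changes them by factors in $[1/Y,Y]$. Integrating against $Q$ proves the first claim.

The classifier $\hat k$ minimizes $\sum_{k\ne j}P_kW'_k$ over $j$. Hence
$$\sum_{k\ne\hat k}P_kW_k\le Y\sum_{k\ne\hat k}P_k\le Y^3\min_j\sum_{k\ne j}P_k,$$
which proves the second claim.

(ii) Put $\beta=\sum\sqrt{P_1P_2}=\exp(2nM\phi(1/2))$. Since $\min_j\sum_{k\ne j}P_k\le\sum_{k<l}\sqrt{P_kP_l}$, we have $\varepsilon_n\le K\beta$. Under the law $\sqrt{P_1P_2}/\beta$, the variable $\ell=\log(P_1/P_2)$ has mean zero and variance $2nM\phi''(1/2)=O(\lambda)$. Jensen's inequality gives
$$K\varepsilon_n\ge\sum\min\{P_1,P_2\}=\beta\,\mathbb Ee^{-|\ell|/2}\ge\beta e^{-C\sqrt\lambda}.$$
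Thus $\log(1/\varepsilon_n)\asymp\lambda$.

At each outcome, order the likelihoods as $P_{(1)}\ge\dots\ge P_{(K)}$. The summand of $2e-g$ is
$$\Big(\sum_{k\ge2}P_{(k)}-P_{(1)}\Big)^+\le\sum_{k\ge3}P_{(k)}\le\sum_{j<k<l}(P_jP_kP_l)^{1/3}.$$
So $0\le2\varepsilon_n-g(T_0)\le K^2\exp(3nM\phi(1/3))$. On $(0,1]$, the derivative of $\phi(s)/s$ is $\int_0^1u\phi''(us)\,du\ge c\chi$. Hence $3\phi(1/3)\le2\phi(1/2)-c\chi/6$, and the bound is at most $K^2\beta e^{-c'\lambda}=o(\varepsilon_n)$. ∎

### A.4. Accuracy of the Clusterings

The next lemma is a standard union bound; compare Zhang and Zhou (2016).

**Lemma 3.** *There are $c_1,C>0$ with the following property. Let $\check x$ be an MLE from $m$ layers generated by a fixed balanced $x$, with $\lambda_m\ge C$. Then $\mathbb P(d(\check x,x)\ge s)\le2e^{-s}$ for every $s\ge Ne^{-c_1\lambda_m}$.*

*Proof.* For any $x$ and $y$, Markov's inequality for the square root of the likelihood ratio gives
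$$\mathbb P(y\text{ has likelihood at least that of }x)\le\exp\big(m\Delta(x,y)\phi(1/2)\big).\tag{A.2}$$
For balanced $x$, Lemma 1(ii) bounds this by $\exp(-2c_1\lambda_md(x,y))$. At most $(eKN/j)^j$ partitions lie at distance $j$ from $x$. For $j\ge s$, they contribute at most $(eKe^{-c_1\lambda_m})^j\le e^{-j}$ in total. Sum over $j$. ∎

**Lemma 4.** *Under (A) and (B), w.o.p. $d(\hat z_n,z)\le(1+o(1))N\varepsilon_n$, where the $o(1)$ is deterministic.*

*Proof.* Lemma 2(ii) and (B) give $\lambda=O(\log N)$. So w.o.p. every community has $N/K+O(N/\lambda^2)$ nodes, both in $[N]$ and in each $V^c$. By Lemma 3, w.o.p. $y^0$ and each initial $y^V$ make at most $N/\lambda^2$ errors, up to label permutations. Step 4 then aligns all blocks consistently with $z$.

Fix a block $V$. Condition on labels and edges inside $V^c$ for which these size and error bounds hold, and name the labels of $y^V$ to match $z$ there. The nodes of $V$ have independent uniform labels and independent edges to $V^c$. Their errors in Step 3 are therefore independent.

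Let $T\subset V^c$ be the set of correctly labeled nodes. Comparing $T$ and $T_0$ through a common subset, Lemma 2(i) with $\gamma=O(\lambda^{-2})$ gives $e(T)=(1+o(1))\varepsilon_n$. The same lemma bounds each error probability by a deterministic $\bar\varepsilon=(1+o(1))\varepsilon_n$.

By Bernstein's inequality, with probability at least $1-e^{-(\log N)^2}$ the block has at most $(1+1/\lambda)\bar\varepsilon|V|+C\lambda(\log N)^2$ errors. Summing over $O(\lambda^2)$ blocks gives $(1+o(1))N\varepsilon_n+O((\log N)^5)$. Condition (B) absorbs the last term. ∎

### A.5. Proof of Theorem 2

(a) The vector $\nu$ is the conditional law under $\mu$ of the label of $i$, given the other labels. A half turn preserves the uniform law on the circle. Each update thus preserves $\mu$, and every intermediate labeling has the same joint law with $\mathcal A$ as $z$ does.

A uniform point and its antipode both lie in arc $k$ with probability $(2\nu_k-1)^+$. Given $\nu$, node $i$ therefore moves with probability $\min\{1,2(1-\max_k\nu_k)\}$. Averaging over its edges gives $g(T)$, where $T$ consists of the other nodes with their current labels. These labels are independent and uniform. By Lemma 2, the number $D$ of moves satisfies
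$$\mathbb ED=(2+o(1))N\varepsilon_n .$$

Apply Lemma 4 to all $N+1$ intermediate labelings. W.o.p. they all lie within $(1+o(1))N\varepsilon_n$ of $\hat z_n$, and hence within a deterministic distance $s_*=(2+o(1))N\varepsilon_n$ of $z$. For balanced $z$, the Hamming distance from $z$ equals $d$ whenever the former is at most $N/(8K)$. It grows by at most one per step, and $s_*=o(N)$. Hence w.o.p. $D=d(z,\tilde z)\le s_*$.

It follows that
$$\mathbb E(s_*-D)^+=s_*-\mathbb ED+\mathbb E(D-s_*)^+=o(N\varepsilon_n).$$
So $d(z,\tilde z)/(N\varepsilon_n)\to2$ in probability. Lemma 1(iii) and Theorem 1 give the remaining claims.

(b) By the triangle inequality, $\mathbb P_0(\hat\tau_1<\infty)\le\sum_m2/(Nm^2)\le4/N$. This also bounds the probability of an alarm before $\tau$ under any rule.

By Lemma 2(ii), we can choose $L$ so that $e^{-c_1(L-1)\lambda}\le\varepsilon_n^2$ for large $N$. Put $s_0=\max\{N\varepsilon_n^2,(\log N)^2\}=o(N\varepsilon_n)$. By Lemma 3, conditionally on any balanced $\tilde z$, w.o.p. $d(\check z_n,\tilde z)\le s_0$. Since $Nn^2$ is at most polynomial in $N$, this bound and Lemmas 1 and 4 give
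$$\rho_n\le(1+o(1))v_n,\qquad\rho'_n=o(v_n).$$

Suppose there is no alarm by time $Ln$. Outside an event whose probability is $o(1)$ uniformly in $\mathsf M$, we then have $\mathcal{VI}(z,\check z_n)\le(2+o(1))v_n$. By Lemma 1(iii), $d(z,\check z_n)\le(2+o(1))N\varepsilon_n$.

If $\tilde z$ is balanced, adding $s_0$ gives $d(z,\tilde z)\le(2+o(1))N\varepsilon_n$. Thus $\mathcal{VI}(z,\tilde z)<(2+\delta)v_n$.

If $\tilde z$ is not balanced, note that every community of $\check z_n$ has at least $N/(2K)$ nodes. Any labeling $y$ with this property has $d(y,\tilde z)\ge N/(4K)$, and so $\Delta(y,\tilde z)\ge cN^2$. By (A.2), the MLE has this property with conditional probability at most $K^Ne^{-c\lambda N}=o(1)$.

(c) The false alarm probability is at most $\sum_m1/(Nm^2)\le2/N$. Condition on $(\hat z_n,\tilde z)$. Since $(p-q)^2/p\ge\chi$, Bernstein's inequality gives, for $0<\gamma\le1$,
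$$\mathbb P\big(|\hat\Delta(\hat z_n,\mathbf A^{(\tau)})-\Delta(\hat z_n,\tilde z)|>\gamma N^2\varepsilon_n\big)\le2\exp(-c\gamma^2N\varepsilon_n^2\lambda_1).$$
This is $N^{-\omega(1)}$ if $\gamma\to0$ slowly enough.

Put $\Delta_*=2N^2\varepsilon_n/K$. Lemmas 1 and 4 give $\Delta(\hat z_n,z)\le(1+o(1))\Delta_*$ w.o.p., and therefore $\rho''_n\le(1+o(1))\Delta_*$. Outside an event of probability $o(1)$, the absence of an alarm by time $\tau$ now implies $\Delta(z,\tilde z)\le(2+o(1))\Delta_*$. By Lemma 1(iii), $\mathcal{VI}(z,\tilde z)<(2+\delta)v_n$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Throughout this appendix $K=2$.

### B.1. Independent Posterior Samples

The following lemma adapts the second moment method of Banks et al. (2016).

**Lemma 5.** *Fix $r\in(0,1)$ and suppose $\lambda_n\le1+r^2/12$. If $x,y$ are independent samples from $\mu$, then w.h.p. $|\langle x,y\rangle|\le rN$.*

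*Proof.* Let $Q$ make all edges of the history independent $\mathrm{Bernoulli}(\bar p)$. Let $\mathcal L_x$ be the $Q$-density of the history given $z=x$, and let $\mathcal L=2^{-N}\sum_x\mathcal L_x$. If $\langle x,y\rangle=uN$, then
$$\mathbb E_Q\mathcal L_x\mathcal L_y=\prod_{i<j}(1+\chi x_ix_jy_iy_j)^n\le e^{\lambda_nNu^2/2}.$$
The fraction of pairs $(x,y)$ with this overlap is at most $\exp(-N(u^2/2+u^4/12))$. The joint law of $(\mathcal A,x,y)$ is $4^{-N}Q(\mathcal A)\mathcal L_x\mathcal L_y/\mathcal L$, and $\mathbb P(\mathcal L<1/N)\le1/N$. Thus
$$\mathbb P(|\langle x,y\rangle|>rN)\le\frac1N+N\sum_{|u|>r}e^{Nu^2(r^2/24-u^2/12)}\le\frac1N+N(N+1)e^{-Nr^4/24}.\qquad∎$$

### B.2. Conditional Means under the Posterior

**Lemma 6.** *There are absolute constants $w,\eta\in(0,1)$ such that the following hold w.h.p. when $p\le2q$ and $\lambda_n\le2$.*

*(i) For all $x,y\in\{\pm1\}^N$, $\ \sum_i(1-|m_i(x)|)(1-|m_i(y)|)\ge wN$.*

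*(ii) For all $x,x'$ differing in at most $\eta N$ places, $\ \sum_i|m_i(x)-m_i(x')|\le wN/8$.*

*(iii) For independent samples $x,y$ from $\mu$, $\ |\sum_im_i(x)m_i(y)-\langle x,y\rangle|\le wN/8$.*

*Proof.* Put $J_{ij}=\frac12\sum_{t\le n}\xi(A^{(t)}_{ij})$ for $i\ne j$, and $J_{ii}=0$. Then
$$\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big),\qquad m_i(x)=\tanh((Jx)_i).$$
Given $z$, the $J_{ij}$ with $i<j$ are independent, and $\log\mathbb E[e^{sJ_{ij}}\mid z]$ equals $n\phi(s/2)$ or $n\phi(1+s/2)$. The estimate (A.1) uses only the bound on $p/q$. With $\Lambda=2$ it gives
$$\mathbb E[e^{sJ_{ij}}\mid z]\le e^{C_b/N}\qquad(|s|\le b).\tag{B.1}$$

(i) We have $\|Jx\|_1=\max_{\sigma\in\{\pm1\}^N}\sigma^TJx$, and (B.1) gives $\mathbb Ee^{\sigma^TJx}\le e^{CN}$. Take a union bound over the $4^N$ pairs $(\sigma,x)$. W.h.p. $\|Jx\|_1\le C_0N$ for all $x$, with $C_0>0$ absolute. Since $1-\tanh|t|\ge e^{-2|t|}$, Jensen's inequality proves (i) with $w=e^{-4C_0}$.

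(ii) It suffices to bound $\sigma^TJu$ for $\sigma\in\{\pm1\}^N$ and $u\in\{0,\pm2\}^N$ with at most $\eta N$ nonzero entries. This is a combination of at most $\eta N^2$ of the $J_{ij}$, with coefficients bounded by $4$. Chernoff's bound with parameter $24/w$ gives
$$\mathbb P(\sigma^TJu>wN/8)\le\exp(-3N+C_w\eta N).$$
Choose $\eta\le\min\{1/2,1/C_w\}$. The union bound is then at most $6^Ne^{-2N}=o(1)$.

(iii) We use an argument of Chatterjee (2007). Under $\mu$, the variable $x_i-m_i(x)$ is orthogonal to every function of the other coordinates. For $j\ne i$, setting $x_i$ to zero changes $x_j-m_j(x)$ by at most $|J_{ij}|$. So for each fixed $a\in[-1,1]^N$,
$$\mathbb E_\mu\Big(\sum_ia_i(x_i-m_i(x))\Big)^2\le N+2\sum_{i\ne j}|J_{ij}|.$$
By (B.1), $\mathbb EJ_{ij}^2\le2\mathbb E(\cosh J_{ij}-1)=O(1/N)$. The right side thus has mean $O(N^{3/2})$. Now write
$$x_iy_i-m_i(x)m_i(y)=y_i\big(x_i-m_i(x)\big)+m_i(x)\big(y_i-m_i(y)\big).$$
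Sum over $i$, and apply the bound to the first term given $y$ and to the second given $x$. Both sums are $O_P(N^{3/4})$. ∎

### B.3. Proof of Theorem 3

Set $r=\min\{\eta w/8,\,e^{-69}\}$ and $c_*=r^2/12$. We construct a coupling of $\mu$ with itself whose overlap is $O_P(1)$.

*Case 1: $p\le2q$.* Use Algorithm 2 with the constant $\eta$ of Lemma 6. Given all earlier steps, each of $(i,U)$ and $(i,U')$ is uniform. Each chain is therefore marginally a Gibbs sampler started from $\mu$, and both outputs have law exactly $\mu$.

Condition on a history and an initial pair for which the conclusions of Lemmas 5 and 6 hold. At any step, write $O=\langle x,y\rangle$, $m_i=m_i(x)$ and $m'_i=m_i(y)$. Each chain has changed at most $\eta N$ labels, so
$$\Big|\frac1N\sum_im_im'_i\Big|\le r+\frac w8+2\cdot\frac w8\le\frac w2 .\tag{B.2}$$

Put $\omega_i=(1-|m_i|)(1-|m'_i|)$. If node $i$ is updated, the new value of $x_iy_i$ has mean
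$$|m_i+m'_i|-1\le m_im'_i-\omega_i\quad\text{if }U'=-U,$$
$$1-|m_i-m'_i|\ge m_im'_i+\omega_i\quad\text{if }U'=U .$$
The old value has mean $O/N$ over the choice of $i$. By (B.2) and Lemma 6(i), the increment of $O$ has conditional mean at most $-w/2$ when $O>0$, and at least $w/2$ when $O\le0$. Its absolute value is at most $2$.

Let $\Phi_k=\exp(w|O|/16)$ after $k$ steps. If $|O|\ge2$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ shows that the conditional mean of $\Phi_{k+1}$ is at most $(1-w^2/64)\Phi_k$. If $|O|\le1$, then $\Phi_{k+1}\le2$. Iterating,
$$\mathbb E\Phi_{\lfloor\eta N\rfloor}\le\exp\Big(\frac{wrN}{16}-\frac{w^2\lfloor\eta N\rfloor}{64}\Big)+\frac{128}{w^2}=O(1),$$
because $r\le\eta w/8$. So the final overlap is $O_P(1)$.

*Case 2: $p>2q$.* Now $\chi\ge p/16$, so $Nnp\le32$. Let $I$ be the set of nodes with no edge in the history. The union of the past layers can be coupled inside a graph $G(N,32/N)$ independent of $z$. Hence w.h.p. $I$ contains at least $e^{-34}N$ nodes of each label. The same holds for any sample from $\mu$.

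The measure $\mu$ is invariant under permutations of the coordinates in $I$. Draw $x,y$ independently from $\mu$. By this invariance and hypergeometric concentration, w.h.p. each of the four values of $(x_i,y_i)$ occurs at least $e^{-69}N$ times in $I$.

Exchanging the $y$-labels of a $(+,+)$ node and a $(-,-)$ node lowers the overlap by $4$. Doing so for a $(+,-)$ node and a $(-,+)$ node raises it by $4$. By Lemma 5, w.h.p. such exchanges inside $I$ produce $y'$ with $|\langle x,y'\rangle|\le2$. Otherwise put $y'=y$.

Finally, apply one independent uniform permutation of $I$ to both $x$ and $y'$. This preserves their overlap. Both resulting labelings have law exactly $\mu$, because $y'$ and $y$ lie in the same orbit of these permutations.

In either case the coupling defines a stationary rule with $\langle z,\tilde z\rangle=O_P(1)$. Both $z$ and $\tilde z$ are marginally uniform, so their coordinate sums are $O_P(\sqrt N)$. All four entries of their contingency table are therefore $1/4+O_P(N^{-1/2})$. Expanding the joint and marginal entropies around the uniform distributions gives $\mathcal{VI}(z,\tilde z)=2\log2-O_P(1/N)$. ∎

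### B.4. Proof of Theorem 4

Here $\chi=p/(2-p)$, so $np\sim2\lambda_\infty/N$. Given $z$, the union of the past layers consists of two independent Erdős–Rényi graphs, each with limiting mean degree $\lambda_\infty$. We use the following classical facts about each of them (Erdős and Rényi, 1960). The fraction of nodes in components of size $s$ converges in probability to a constant $\pi_s$, and $\sum_s\pi_s=1-\zeta$. The largest component contains a fraction $\zeta+o_P(1)$ of the nodes, and the second largest has size $o_P(N)$.

*Lower bound.* The measure $\mu$ is supported on labelings that are constant on components. On this support, $\mu(x)$ depends only on the two community sizes.

Fix $0<u<\min\{1/2,1-\zeta\}$. Choose an integer $s_1$ and $\alpha\in(0,1]$ with $\alpha\sum_{s\le s_1}\pi_s=u$. For $s\le s_1$, let $c_s^\pm$ be the number of components of size $s$ with label $\pm1$. Choose $\lfloor\alpha\min\{c_s^+,c_s^-\}\rfloor$ components of size $s$ and of each sign uniformly at random, and flip them.

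This preserves every $c_s^\pm$ and both community sizes. A move and its reverse have the same probability, so the rule is stationary. It moves a fraction $u+o_P(1)$ of each community. Hence $\mathcal{VI}(z,\tilde z)\to2h(u)$ in probability. Since $2h(u)$ can be arbitrarily close to $v_*$, Theorem 1 gives $\mathcal R(v)\to1$ for every $v<v_*$.

*Upper bound.* If $\zeta\le1/2$, there is nothing to prove, because $\mathcal{VI}\le2\log2$. Suppose $\zeta>1/2$. W.h.p. $z$ takes opposite constant values on the two largest components, which together contain $(\zeta+o_P(1))N$ nodes. Under any stationary rule, $\tilde z$ has this property with the same probability.

Thus $d(z,\tilde z)\le(1-\zeta+o_P(1))N$, uniformly over stationary rules. Fano's inequality gives $\mathcal{VI}\le2h(d/N)\le v_*+o_P(1)$. Theorem 1(b) yields $\mathcal R(v)\to0$ for $v>v_*$.

Finally, $\zeta$ is nondecreasing in $\lambda_\infty$, and it equals $1/2$ exactly when $\lambda_\infty=2\log2$. ∎
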